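\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\textit{\textbf{\Large Extremal dependence: what the maxima of sub-vectors determine}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract:} The extremal dependence of a large system of markets is often summarized through the maxima of a few groups of its components. We find how much of a $d$-variate extreme value distribution is determined by the joint laws of $k$ such maxima. For fixed $k$, they determine the stable tail dependence function up to a factor of exact order $\log d/(\log^*d)^{k-1}$, where $\log^*$ is the iterated logarithm. The case $k=1$ is that of the extremal coefficients, and $k=2$ is that of the tail dependence functions between two sub-vectors. The factor tends to one if and only if $k/\sqrt{\log d}\to\infty$, whereas ordinary $k$-variate margins need $k$ to be at least of order $\sqrt d$. We also obtain the minimax rate of estimation when $k$ group maxima are recorded per observation. An application to the Value-at-Risk of portfolios closes the paper.

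\medskip
\noindent\textbf{Keywords:} multivariate extreme value theory, stable tail dependence function, extremal coefficients, approximate inclusion--exclusion, minimax estimation}

\section{Introduction}

Diversification offers little protection when many markets fall together, so the risk of a large portfolio depends on how the extremes of its components are related. For two variables the usual summary is the tail dependence coefficient (Sibuya \cite{sib}, 1960; Tiago de Oliveira \cite{tiago}, 1962/63). For a random vector $\X=(X_1,\dots,X_d)$ with continuous marginal distribution functions (d.f.'s) $F_j$, the complete first order description is the \emph{stable tail dependence function} (Huang \cite{huang}, 1992),
\begin{equation}\label{stdf}
\ell(x)=\lim_{t\to\infty}tP\Big(\bigcup_{j=1}^d\{F_j(X_j)>1-x_j/t\}\Big),\qquad x\in[0,\infty)^d .
\end{equation}
A function of $d$ variables is hard to model and to compare with data. In practice it is replaced by summaries of low dimension.

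Ferreira and Ferreira (\cite{ff}, 2011) proposed to represent a sub-vector, say the European or the American markets, by its maximum $M(I)=\bigvee_{j\in I}F_j(X_j)$. They introduced a tail dependence function and an extremal coefficient of dependence for the pair $(M(I_1),M(I_2))$, with the aim of assessing $d$-variate dependence by bivariate techniques. More than two groups were considered later (Ferreira and Ferreira \cite{ff2}, 2017). This raises the question of how much is lost in the reduction. If two models agree on the joint law of any $k$ group maxima, how far apart can their probabilities of a crash in (\ref{stdf}) be?

Earlier work concerns mainly $k=1$, that is, the extremal coefficients. Their possible values are described in Schlather and Tawn (\cite{st}, 2002), and the largest $\ell$ compatible with them is a Choquet integral (Molchanov \cite{mol}, 2008; Strokorb and Schlather \cite{ss}, 2015). Yuen \emph{et al.} (\cite{ysc}, 2020) bound the Value-at-Risk under constraints on these coefficients. Molchanov and Schmutz (\cite{ms}, 2026) obtain sharp bounds on $\ell(x)$ for given coefficients by linear programming, and find which margins determine a H\"usler--Reiss law. We know of no earlier result on the order of the loss for $k\ge2$ groups.

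Let $D_k(d)$ be the largest ratio $\ell(x)/\ell'(x)$ between two such models. We prove that, for every fixed $k$,
$$
D_k(d)\ \text{ is of exact order }\ \frac{\log d}{(\log^*d)^{k-1}},
$$
where $\log^*d$ is the number of times that the logarithm must be applied to $d$ to reach a value at most one. Thus the bivariate functions of \cite{ff} improve on the extremal coefficients by the factor $\log^*d$, and each further group gains this factor again. No fixed number of groups keeps the loss bounded. A slowly growing number does: $D_k(d)\to1$ if and only if $k/\sqrt{\log d}\to\infty$, and an explicit formula recovers $\ell$ with relative error $O(\log d/k^2)$. With ordinary $k$-variate margins one needs $k$ of order $\sqrt d$ at least, so passing to group maxima is an exponential gain.

The threshold $\sqrt d$ for margins is that of approximate inclusion--exclusion (Linial and Nisan \cite{ln}, 1990; see also Nisan and Szegedy \cite{ns}, 1994), from which we borrow the use of Chebyshev-type polynomials and Markov's inequality. Our estimation result adapts a trade-off between the degree and the coefficients of such polynomials that is known for Boolean functions (Bogdanov and Williamson \cite{bw}, 2017; Huang and Viola \cite{hv}, 2022) and in support size estimation (Wu and Yang \cite{wy}, 2019). The new ingredients are a reduction of the problem to functions on an interval of length $\log d$, and the two multiscale arguments that produce the iterated logarithm.

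The plan is the following. Section \ref{sdep} states and proves the main theorem, with examples. Section \ref{sest} gives an estimator based on $k$ group maxima per observation and shows that its rate is minimax. Section \ref{sapp} treats portfolios.

\section{Extremal dependence between $k$ random vectors}\label{sdep}

Let $\X$ have a multivariate extreme value (MEV) d.f. $F$ with unit Fr\'echet margins, so that $\ell(x)=-\log F(1/x_1,\dots,1/x_d)$. There is a finite measure $H$ with compact support in $[0,\infty)^d$ such that
\begin{equation}\label{spec}
\ell(x)=\int\bigvee_{j=1}^d x_jw_j\,H(dw),\qquad \int w_j\,H(dw)=1,\quad j=1,\dots,d,
\end{equation}
and every such measure defines a MEV distribution (Resnick \cite{res}, 1987, Chapter 5). We call $H$ a spectral measure. If its support is finite, $\X$ is \emph{max-linear}. Primes refer to a second vector $\X'$ of the same kind.

Write $w(I)=\bigvee_{j\in I}w_j$ and $\|w\|=\bigvee_jw_j$, an empty maximum being zero. The extremal coefficient of $I$ is $\epsilon_I=\ell(\one_I)$, and $\epsilon=\int\|w\|\,dH\in[1,d]$ is that of the whole vector. Note that $\ell(x)\ge\|x\|$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ depend only on $k$. Their values may change from line to line. The sign $\asymp$ means equality up to absolute constants, and $d_0$ is a large absolute constant.

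\begin{defi}
We write $\X\sim_k\X'$ if $(M(I_1),\dots,M(I_k))$ has the same law for $\X$ and $\X'$, for all disjoint, possibly empty, subsets $I_1,\dots,I_k$ of $\{1,\dots,d\}$. The \emph{distortion of order $k$} is
$$
D_k(d)=\sup\Big\{\frac{\ell(x)}{\ell'(x)}:\ \X\sim_k\X',\ x\in[0,\infty)^d\setminus\{0\}\Big\}.
$$
\end{defi}

Repeating a component shows that $D_k(d)$ is non-decreasing in $d$. The function and the coefficient of \cite{ff} are
$$
\Lambda_U^{(I_1,I_2)}(u,v)=u\epsilon_{I_1}+v\epsilon_{I_2}-\ell(u\one_{I_1}+v\one_{I_2}),\qquad
\epsilon_{(I_1,I_2)}=\epsilon_{I_1}+\epsilon_{I_2}-\epsilon_{I_1\cup I_2}.
$$
The coefficients $\epsilon_{(I_1,I_2)}$ determine all $\epsilon_I$, by induction on $|I|$. Hence $\X\sim_1\X'$ means that all these coefficients agree, and $\X\sim_2\X'$ means that all the functions $\Lambda_U^{(I_1,I_2)}$ agree.

\begin{defi}
A \emph{$k$-functional} is a finite sum of functions $w\mapsto g(w(I_1),\dots,w(I_k))$, where the sets may overlap and $g$ is Borel, homogeneous of order one and bounded on $[0,1]^k$.
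\end{defi}

There are only finitely many choices of sets. So an integral of such functions over a parameter, with integrable bounds, is again a $k$-functional.

\begin{pro}\label{pequiv}
The following are equivalent: (a) $\X\sim_k\X'$; (b) $\ell(x)=\ell'(x)$ whenever the coordinates of $x$ take at most $k$ distinct positive values; (c) $\int Q\,dH=\int Q\,dH'$ for every $k$-functional $Q$.
\end{pro}

\begin{proof}
Since $P(M(I_i)\le e^{-y_i},\,i\le k)=\exp\{-\ell(\bigvee_iy_i\one_{I_i})\}$, (a) and (b) are equivalent. By (\ref{spec}), (c) implies (b). Assume (b), fix any sets $I_1,\dots,I_k$, and let $\mu$ be the image of $r^{-2}dr\,H(dw)$ under $(r,w)\mapsto(rw(I_i))_{i\le k}$, restricted to $[0,\infty)^k\setminus\{0\}$. This exponent measure is determined by the values
$\mu\{z:\bigvee_iy_iz_i>1\}=\ell(\bigvee_iy_i\one_{I_i})$, and so is the same for $H$ and $H'$. For $g\ge0$ we have $\int g(w(I_1),\dots,w(I_k))\,dH=\mu\{g>1\}$, and (c) follows by linearity.
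\end{proof}

\begin{ex}
The functions $\Lambda_U^{(I_1,I_2)}$ do not determine $\ell$, even for $d=3$. Let $H$ and $H'$ put mass $1/42$ on each of the three cyclic shifts of the vectors
$$
H:\ (2,2,4),\,(1,4,4),\,(1,2,8),\,(2,4,8);\qquad H':\ (1,2,4),\,(2,4,4),\,(2,2,8),\,(1,4,8).
$$
All eight vectors are non-decreasing, so for a given shift each $w(I)$ is one fixed coordinate. Any two coordinates run through the same four pairs in both lists. Hence $\X\sim_2\X'$, but $\ell(4,2,1)=184/42$ and $\ell'(4,2,1)=180/42$.
\end{ex}

\begin{ex}
Given $\ell'$, the largest stable tail dependence function with the same extremal coefficients is $\ell(x)=\int_0^{\|x\|}\epsilon_{\{j:x_j>t\}}dt$ (\cite{mol,ss}). The integrand is at most $\min(d,\ell'(x)/t)$, so this known result gives $D_1(d)\le1+\log d$. For the logistic model $\ell'(x)=(\sum_jx_j^{1/\theta})^\theta$, $0<\theta<1$, we have $\epsilon_I=|I|^\theta$. At $x_j=j^{-\theta}$,
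$$
\frac{\ell(x)}{\ell'(x)}=\frac{\sum_jj^{-\theta}(j^\theta-(j-1)^\theta)}{(\sum_j1/j)^\theta}\ge\theta(\log d)^{1-\theta}.
$$
\end{ex}

We now state the main result.

\begin{teo}\label{tmain}
Let $d\ge d_0$ and $\kappa=k^{-2}\log d$.
\begin{enumerate}
\item[(i)] For every $k\ge1$,
$$
c_k\frac{\log d}{(\log^*d)^{k-1}}\le D_k(d)\le C_k\frac{\log d}{(\log^*d)^{k-1}}.
$$
\item[(ii)] We have $D_k(d)-1\le C\kappa$ for all $k$, and $D_k(d)-1\ge c\kappa/\log(e+\kappa)$ for $k\le d^{1/3}$.
\item[(iii)] If $\sqrt{\log\log d}\le k\le d^{1/3}$, then $D_k(d)-1\asymp\kappa/\log(e+\kappa)$.
\end{enumerate}
The lower bounds hold already among max-linear vectors.
\end{teo}

\begin{cor}
As $d\to\infty$, $D_k(d)\to1$ if and only if $k/\sqrt{\log d}\to\infty$. For $d\ge d_0$ and $k\le d^{1/3}$,
$$
\sup_{\X\sim_k\X'}\ \sup_z|F(z)-F'(z)|\asymp\min\Big(1,\frac{\log d}{k^2}\Big).
$$
\end{cor}

\begin{proof}
Both statements follow from (ii). For the second, the d.f.'s along a ray are $e^{-t\ell(x)}$ and $e^{-t\ell'(x)}$, and $\sup_{t>0}(e^{-t}-e^{-Dt})\asymp\min(1,D-1)$ for $D\ge1$.
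\end{proof}

The upper bounds in Theorem \ref{tmain} are Propositions \ref{precon}, \ref{pmid} and \ref{pstar}. The lower bounds are Propositions \ref{pflat} and \ref{ptree}.

\bigskip

We begin with the upper bounds. Fix $x$ with $\|x\|=1$. For $w\in[0,\infty)^d$ and $s\ge0$, put
$$
V(s)=e^{-s}\,w(\{j:x_j\ge e^{-s}\}),\qquad V^*=\bigvee_jx_jw_j .
$$
Each $V(s)$ is a multiple of a single group maximum, while $\ell(x)=\int V^*dH$. We assume $V^*>0$, since otherwise all the functionals below vanish. If the index $j^*$ attains $V^*$ and $s^*=-\log x_{j^*}$, then
\begin{equation}\label{profile}
0\le V(s)\le V^*=V(s^*),\qquad V(t)\ge e^{-(t-s)}V(s)\quad\text{for } t\ge s.
\end{equation}
By Proposition \ref{pequiv}, our task is to approximate $V^*$ by a $k$-functional. We use the following polynomials, which are Jackson's kernels for $k\ge2$.

\begin{pro}\label{ppoly}
For each $k\ge1$ there is a polynomial $q_k(m)=\sum_{r=0}^ka_r(1-m)^r$ with $\sum_ra_r=1$, $\sum_r|a_r|\le6^k$ and
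$$
0\le q_k(m)\le(1+k^2m/12)^{-2},\qquad 0\le m\le1 .
$$
\end{pro}

\begin{proof}
Take $q_1(m)=1-m$. For $k\ge2$ let $n=\lfloor k/2\rfloor+1$ and $q_k=f^2$, where $f$ is the polynomial of degree $n-1$ given by $f(\sin^2\phi)=\sin^2(n\phi)/(n^2\sin^2\phi)$. The identity $n^2\csc^2(n\phi)=\sum_{j=0}^{n-1}\csc^2(\phi+j\pi/n)$ gives
$$
1/f(\sin^2\phi)=1+G(\phi)\sin^2\phi,\qquad G(\phi)=\sum_{j=1}^{n-1}\csc^2(\phi+j\pi/n).
$$
On $(-\pi/n,\pi/n)$ the function $G$ is even and convex, so $G\ge G(0)=(n^2-1)/3$. On $[\pi/n,\pi/2]$ we have $G\ge n^2-\csc^2\phi\ge3n^2/4$. Since $(n^2-1)/3\ge k^2/12$, the bound on $q_k$ follows. Also $\sum_ra_r=q_k(0)=1$. All zeros of $q_k$ lie in $(0,1]$, so the $a_r$ alternate in sign and $\sum_r|a_r|=|q_k(2)|$. As $|q_k|\le1$ on $[0,1]$, this is at most $T_k(3)\le6^k$, by the extremal property of the Chebyshev polynomial $T_k$ (Rivlin \cite{riv}, 1990).
\end{proof}

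Fix $\bar\epsilon\ge\epsilon$ and put $L=\log(1+\bar\epsilon)$. Let $S_1,S_2,\dots$ be independent, with $e^{-S_i}$ having density $1/(L(t+1/\bar\epsilon))$ on $(0,1)$. Let $x^{(r)}$ be obtained by rounding each coordinate of $x$ down to the set $\{0,e^{-S_1},\dots,e^{-S_r}\}$. Then $\ell(x^{(r)})$ depends only on the law of $r$ group maxima.

\begin{pro}\label{precon}
With the coefficients of Proposition \ref{ppoly},
$$
\sum_{r=1}^ka_rE\,\ell(x^{(r)})\ \le\ \ell(x)\ \le\ \Big(1+\frac{24L}{k^2}\Big)\sum_{r=1}^ka_rE\,\ell(x^{(r)}).
$$
In particular, $\X\sim_k\X'$ implies $\ell\le(1+24k^{-2}\log(1+\epsilon))\,\ell'$, whatever the dimension.
\end{pro}

\begin{proof}
Fix $w$ and let $m(v)=P(V(S_1)>v)$. Since $\bigvee_jx_j^{(r)}w_j=\bigvee_{i\le r}V(S_i)$,
\begin{equation}\label{layer}
V^*-E\bigvee_jx_j^{(r)}w_j=\int_0^{V^*}(1-m(v))^r\,dv,\qquad r\ge0 .
\end{equation}
Let $t^*=x_{j^*}$ and $0<v<V^*$. By (\ref{profile}), $V(s)>v$ when $t^*v/V^*<e^{-s}\le t^*$. As $V^*/t^*\le\|w\|$,
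\begin{equation}\label{mlow}
m(v)\ge\frac{t^*(1-v/V^*)}{L(t^*+1/\bar\epsilon)}\ge\frac{V^*-v}{K},\qquad K=L\Big(V^*+\frac{\|w\|}{\bar\epsilon}\Big).
\end{equation}
Observe that $\int K\,dH\le L(\ell(x)+1)\le2L\ell(x)$. Consider the $k$-functional $Q_x(w)=\sum_ra_rE\bigvee_jx_j^{(r)}w_j$ and put $K_1=12K/k^2$. By (\ref{layer}), (\ref{mlow}) and Proposition \ref{ppoly},
$$
0\le V^*-Q_x=\int_0^{V^*}q_k(m(v))\,dv\le\int_0^{V^*}\frac{du}{(1+u/K_1)^2}=\frac{V^*K_1}{V^*+K_1}.
$$
Therefore
\begin{equation}\label{point}
0\le Q_x\le V^*,\qquad (V^*)^2\le Q_x\cdot(V^*+12K/k^2).
\end{equation}
The Cauchy--Schwarz inequality gives $\ell(x)^2\le(1+24L/k^2)\,\ell(x)\int Q_x\,dH$, which proves the two inequalities. If $\X\sim_k\X'$, then $\int Q_x\,dH=\int Q_x\,dH'\le\ell'(x)$.
\end{proof}

The next two bounds are needed only up to constant factors. Replacing by zero the coordinates of $x$ smaller than $1/(2d)$ lowers $\ell(x)$ by at most $\epsilon/(2d)\le\ell(x)/2$, and does not raise $\ell'(x)$. So in both proofs we may assume that
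$$
s^*\le L_0:=\log(2d)\quad\text{for every }w .
$$
It then suffices to find a $k$-functional $Q$ with $\alpha V^*\le Q\le\beta V^*$ for all $w$, since this gives $\ell(x)\le(\beta/\alpha)\ell'(x)$.

\begin{pro}\label{pmid}
If $d\ge d_0$, $k\ge\sqrt{\log\log d}$ and $\kappa\ge e^4$, then $D_k(d)\le C\kappa/\log\kappa$.
\end{pro}

\begin{proof}
Let $h=\frac14\log\kappa$, so that $1\le h\le k^2$, and let $N=\lceil2L_0/h\rceil$. For $i\le N+1$, let $m_i(v)$ be the fraction of the interval $[(i-1)h,ih)$ on which $V>v$. Let $\bar m(v)$ be the average of these $N+1$ numbers. The polynomial $p=1-q_{\lfloor k/2\rfloor}$ satisfies $p(0)=0$ and $c\min(1,k^2m)\le p(m)\le1$ on $[0,1]$. Put $\tilde p(m)=p(m)/m$ and
$$
Q_1=\int_0^\infty p(\bar m(v))\,dv,\qquad
Q_2=\frac1{N+1}\int_0^\infty\tilde p\big(\bar m(e^{-2h}v)\big)\sum_{i=1}^Np(m_i(v))\,dv .
$$
Expanding the polynomials leads to terms $\int_0^\infty\prod_i\one\{V(s_i)>b_iv\}\,dv=\min_iV(s_i)/b_i$, with between $1$ and $k$ factors. So $Q_1$ and $Q_2$ are $k$-functionals.

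Both integrands vanish for $v\ge V^*$, and so $Q_1\le V^*$. By (\ref{profile}), $m_i(v)>0$ implies $m_{i+1}(e^{-2h}v)=1$. Hence $\sum_{i\le N}p(m_i(v))\le(N+1)\bar m(e^{-2h}v)$, and $Q_2\le V^*$ as well.

Let $v_0=e^{-2h-2}V^*$. If $\bar m(v_0)>k^{-2}$, then $Q_1\ge cv_0\ge cV^*/\sqrt\kappa$. Otherwise take $V^*/e^2<v<V^*/e$, so that $\tilde p(\bar m(e^{-2h}v))\ge ck^2$. Since $V>v$ on $[s^*,s^*+1]$, some $i\le N$ has $m_i(v)\ge1/(2h)$ and hence $p(m_i(v))\ge c$. Thus $Q_2\ge ck^2V^*/(N+1)\ge chV^*/\kappa$. In both cases $chV^*/\kappa\le Q_1+Q_2\le2V^*$.
\end{proof}

For fixed $k$ the idea is different. If the peak of $V$ is isolated, then $V$ has deep troughs to the right of it at all scales. Because $V$ decays at most exponentially, troughs at widely separated scales occupy disjoint sets, so few points can see troughs at many scales.

\begin{pro}\label{pstar}
For every $k\ge1$, $D_k(d)\le C_k\log d/(\log^*d)^{k-1}$.
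\end{pro}

\begin{proof}
By Proposition \ref{precon} we may take $k\ge2$ and $d$ large in terms of $k$. Put $r=k-1$, $h_0=(\log^*d)^r$ and $h_j=4e^{2h_{j-1}}$. Let $J$ be the last index with $h_J\le L_0$. Since $4e^{2h}\le\exp(e^h)$ for $h\ge2$, we have $\log^*L_0\le\log^*h_0+2(J+1)$, and so $J\ge\frac13\log^*d$. With $|\cdot|$ for Lebesgue measure, define
$$
b_j(s)=\frac1{h_j}\Big|\big\{t\in(s,s+h_j):V(t)\le V(s)/\sqrt{h_j}\big\}\Big|,
$$
$$
Q_1=\int_0^{3L_0}V(s)\,ds,\qquad Q_2=\int_0^{2L_0}V(s)\Big(\sum_{j=1}^Jb_j(s)\Big)^rds .
$$
Expanding the power writes $Q_2$ as an integral of terms $V(s)\prod_{i=1}^r\one\{V(t_i)\le V(s)/\sqrt{h_{j_i}}\}$. So $Q=Q_1+Q_2$ is a $k$-functional.

We first bound $Q$ from below. Suppose that $Q_1<h_0V^*$. For $s\in[s^*,s^*+1]$ we have $V(s)\ge V^*/e$ and, for $1\le j\le J$,
$$
1-b_j(s)\le\frac{Q_1}{\sqrt{h_j}\,V(s)}\le\frac{eh_0}{2e^{h_0}}\le\frac12 .
$$
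Then $Q_2\ge e^{-1}(J/2)^rV^*$. In every case, therefore, $Q\ge c_k(\log^*d)^rV^*$.

For the bound from above, $Q_1\le3L_0V^*$. Fix $i\ge0$ and let
$$
A=\{s\in[0,2L_0]:2^{-i-1}V^*<V(s)\le2^{-i}V^*\},\qquad \varrho(t)=\inf\{t-s':s'\in A,\ s'\le t\}.
$$
The sets $G_j=\{t\in[0,3L_0]:h_{j-1}\le\varrho(t)<h_j\}$ are disjoint. Suppose that $s\in A$ and that $t$ is counted in $b_j(s)$. Then $\varrho(t)<h_j$. For any $s'\in A$ with $s'\le t$, (\ref{profile}) gives
$$
V(s)/\sqrt{h_j}\ge V(t)\ge e^{-(t-s')}V(s)/2,
$$
so that $t-s'\ge h_{j-1}$. Hence $t\in G_j$.

Now let $\varphi\ge0$ vanish outside $A$, and let $\varphi^*(t)=\sup_{h>0}h^{-1}\int_{t-h}^t\varphi$. Let $r'\in(1,\infty]$ be the exponent conjugate to $r$. The maximal inequality of Hardy and Littlewood (\cite{hl}, 1930) states that $\|\varphi^*\|_{r'}\le C_k\|\varphi\|_{r'}$. With Fubini's theorem and H\"older's inequality, it gives
$$
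\int\varphi\sum_jb_j\le\sum_j\int_{G_j}\frac1{h_j}\int_{t-h_j}^t\varphi(s)\,ds\,dt\le\int_0^{3L_0}\varphi^*\le C_kL_0^{1/r}\|\varphi\|_{r'} .
$$
By duality, $\int_A(\sum_jb_j)^r\le C_kL_0$. Multiplying by $2^{-i}V^*$ and summing over $i$ yields $Q_2\le C_kL_0V^*$.
\end{proof}

\begin{rem}
The upper bounds use the dimension only through $\epsilon\le d$. They remain true, in any dimension, when $d\ge d_0$ is merely a bound on the extremal coefficient of the whole vector.
\end{rem}

\bigskip

We turn to the lower bounds. The next result converts two measures with equal $k$-variate marginals into two MEV vectors with $\X\sim_k\X'$.

\begin{pro}\label{plift}
Let $1=y_1\ge\dots\ge y_N>0$. Let $\mu,\mu'$ be finite measures on a finite set of vectors $v\in(0,\infty)^N$, for each of which $v_t/y_t$ is non-decreasing in $t$. Suppose that they have the same marginals on every set of at most $k$ coordinates, and that
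$$
A=\int\|v\|\,d\mu\ \ge\ A'=\int\|v\|\,d\mu'>0 .
$$
Then for every $d\ge2N/y_N$ there are max-linear $\X\sim_k\X'$ and a point $x$ with $\ell(x)/\ell'(x)\ge1+\frac13(A/A'-1)$.
\end{pro}

\begin{proof}
Scale both measures so that $A'=1$. Take $N$ disjoint groups of indices, of sizes $d_t=\lceil1/y_t\rceil$, and put $x_j=y_t$ on group $t$. This uses at most $2N/y_N$ indices, and a component can be repeated to reach $d$. Choose an index $j_t$ uniformly from each group, independently. To $v$ and $(j_t)$ associate the vector $w$ with $w_{j_t}=v_t/y_t$ and all other coordinates zero. Let $H_0$ and $H_0'$ be the measures so obtained from $\mu$ and $\mu'$.

Given $(j_t)$, we have $w(I)=v_t/y_t$ for the last $t$ with $j_t\in I$, and $w(I)=0$ if there is none. This $t$ does not depend on $v$. So $k$ group maxima involve at most $k$ fixed coordinates of $v$, and every $k$-functional has the same integral under $H_0$ and $H_0'$.

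For $j$ in group $t$, the common integral of $w_j$ is $m_t=(d_ty_t)^{-1}\int v_t\,d\mu'\le1$. Let $H_1$ be the law of the vector with $w_{j_t}=d_t(1-m_t)$ and all other coordinates zero. Then $H=H_0+H_1$ and $H'=H_0'+H_1$ satisfy (\ref{spec}), and $\X\sim_k\X'$. Finally $\ell(x)=A+b$ and $\ell'(x)=1+b$, where $b=\max_td_ty_t(1-m_t)\le2$.
\end{proof}

Markov's inequality (Rivlin \cite{riv}, 1990) states that $|f'(0)|\le2k^2\max_{[0,1]}|f|$ for polynomials of degree at most $k$. By the Hahn--Banach theorem there is a signed measure $\omega_k$ on $[0,1]$, of total variation at most $2k^2$, such that
\begin{equation}\label{omega}
\int f\,d\omega_k=f'(0)\qquad\text{whenever }\deg f\le k .
\end{equation}
Taking $f=1$, its positive and negative parts $\omega_k^\pm$ have the same mass, which is at most $k^2$.

\begin{pro}\label{pflat}
If $d\ge d_0$ and $k\le d^{1/3}$, then $D_k(d)-1\ge c\kappa/\log(e+\kappa)$.
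\end{pro}

\begin{proof}
Let $B_p$ be the law of $N$ independent Bernoulli$(p)$ variables, let $e_1,\dots,e_N$ be the unit vectors, and put
\begin{equation}\label{flat}
\mu=\sum_{t=1}^N\delta_{e_t}+\int B_p\,\omega_k^-(dp),\qquad \mu'=N\delta_0+\int B_p\,\omega_k^+(dp).
\end{equation}
If $g$ depends on at most $k$ coordinates, then $f(p)=\int g\,dB_p$ has degree at most $k$ and $f'(0)=\sum_t(g(e_t)-g(0))$. By (\ref{omega}), $\int g\,d\mu=\int g\,d\mu'$. Replace each coordinate $0$ by $\gamma\in(0,1)$. The monotonicity required in Proposition \ref{plift} then holds with $y_t=\gamma^{t-1}$, and
\begin{equation}\label{gap}
A-A'\ge(1-\gamma)(N-k^2),\qquad A'\le N\gamma+k^2 .
\end{equation}

Take $N=uk^2$ with an integer $u\ge2$, and $\gamma=d^{-1/(4N)}=e^{-\kappa/(4u)}$. Then $A/A'-1\ge(1-\gamma)/(2\gamma+2/u)$. If $\kappa\le100$, the choice $u=2$ makes this at least $c\kappa$. If $\kappa>100$, choose $u=\lfloor\kappa/(4\log\kappa)\rfloor$. Then $\gamma\le1/\kappa\le1/u$ and the bound is at least $u/8$. In both cases $2N/y_N\le2Nd^{1/4}\le d$.
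\end{proof}

\begin{rem}
With $N=d$ and no replacement, the measures (\ref{flat}) are, after a common normalization, spectral measures of two vectors with the same $k$-variate margins and $\epsilon/\epsilon'\ge d/k^2$. This is the obstruction of Linial and Nisan \cite{ln}. It shows that ordinary margins need $k\ge c\sqrt d$ even to achieve a bounded ratio.
\end{rem}

For fixed $k$, Proposition \ref{pflat} gives only $\log d/\log\log d$, because all consecutive weights $y_t$ are far apart. We now arrange the coordinates on a tree, so that only a few of the gaps are large.

\begin{pro}\label{ptree}
For every $k\ge1$, $D_k(d)\ge c_k\log d/(\log^*d)^{k-1}$.
\end{pro}

\begin{proof}
We may take $d$ large in terms of $k$. Let $N$ be the largest power of two not exceeding $\frac1{10}\log d$. Put $N_0=1$, $N_1=64$ and $N_{j+1}=\min(N,2^{\sqrt{N_j}})$ for $j\ge1$, and stop at the first $J$ with $N_J=N$. These are increasing powers of two. Also $J\le C\log^*d$, since two steps of the recursion eventually exceed one exponentiation. With $\gamma_j=N_j^{-2}$,
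\begin{equation}\label{sums}
\sum_{j=0}^JN_j\gamma_j\le2,\qquad\sum_{j=1}^J\frac{\log(1/\gamma_j)}{N_{j-1}}\le9 .
\end{equation}

\emph{The vectors.} Consider the tree with root at level $J$ in which each node of level $j\ge1$ has $N_j/N_{j-1}$ children. Number its leaves, which form level $0$, as $1,\dots,N$ from left to right. Each node counts as its own ancestor. A \emph{configuration} is a non-empty set $R$ of nodes that contains all ancestors of its members. Put $v_t(R)=\gamma_j$, where $j$ is the level of the lowest ancestor of leaf $t$ in $R$. Then $\|v(R)\|\le\gamma_i$ if $R$ has no node below level $i$.

Suppose that the lowest common ancestor of the leaves $t$ and $t+1$ has level $j$. If it belongs to $R$, then $v_t,v_{t+1}\in[\gamma_j,1]$, and otherwise $v_t=v_{t+1}$. So $v_t/y_t$ is non-decreasing for every $R$ if we set $y_1=1$ and $y_{t+1}=\gamma_jy_t$. Level $j$ occurs for at most $N/N_{j-1}$ values of $t$. By (\ref{sums}), $2N/y_N\le2Ne^{9N}\le d$.

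A function of $v_t(R)$ is a linear combination of the indicators that the ancestors of $t$ belong to $R$. Hence a function of $k$ coordinates is a linear combination of the functions $z_T(R)=\one\{T\subset R\}$, where $T$ is a set of nodes with $1\le|T|\le k$. For such a set, let $i(T)$ be the lowest level that it meets, and let $\nu_j$ be the number of ancestors of $T$ at level $j$.

\emph{Imitating paths.} Let $\Sigma_i$ give unit mass to each path from the root to a node of level $i$. We claim that for each $i<J$ there is a signed measure $\sigma_i$ on the configurations with no node below level $i$, of total variation at most $W=(13k^4J)^{k-1}$, such that
\begin{equation}\label{imit}
\int z_T\,d\sigma_i=\int z_T\,d\Sigma_i\qquad\text{whenever }|T|\le k,\ i(T)\le i .
\end{equation}
Both sides vanish if $i(T)<i$. If $i(T)=i$, then $(\nu_i,\dots,\nu_{J-1})\in\{1,\dots,k\}^{J-i}$, and the right side is the indicator that all these numbers equal one.

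Retain the root, and retain each node of level $j\in[i,J-1]$ independently with probability $p_j$. The nodes all of whose ancestors are retained form a random configuration, which contains $T$ with probability $\prod_jp_j^{\nu_j}$. Say that a function on $\{1,\dots,k\}^{J-i}$ \emph{costs} at most $b$ if it is a mixture of these products under a signed measure on $(p_j)$ of total variation at most $b$. Costs add under sums. They multiply under products, as one sees by multiplying the parameters coordinatewise.

The constant one costs at most $1$. By (\ref{omega}), $\chi_j=\one\{\nu_j\ge2\}=1-\int p^{\nu_j}\omega_k(dp)$ costs at most $3k^2$. Hence
$$
\chi=\sum_{j=i}^{J-1}\chi_j-\sum_{j=i}^{J-2}\chi_j\chi_{j+1}
$$
costs at most $12k^4J$. This is the number of maximal runs of consecutive levels with $\nu_j\ge2$. Build the set of ancestors of $T$ by starting from the path to one of its nodes of level $i$. Each of the other nodes of $T$ adds a chain, possibly empty, that occupies an interval of levels. The set $\{j:\nu_j\ge2\}$ is the union of these intervals, so $\chi\in\{0,\dots,k-1\}$. The required indicator therefore equals $\prod_{r=1}^{k-1}(1-\chi/r)$, which costs at most $W$. This proves the claim.

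\emph{Matching all levels.} Let $\Theta_i$ act on measures carried by configurations with no node below level $i$, by deleting the nodes of level $i$. Put
$$
\tau=\sum_{i=0}^{J-1}N_i(1-\Theta_i)(\Sigma_i-\sigma_i).
$$
Each term integrates every $z_T$ with $|T|\le k$ to zero. Indeed, if $i(T)>i$, the deletion does not affect $z_T$. If $i(T)\le i$, then $z_T$ vanishes after the deletion, and (\ref{imit}) applies before it. Since $N_i\Theta_i\Sigma_i=N_{i+1}\Sigma_{i+1}$, the sum telescopes to
$$
\tau=\Sigma_0-\eta,\qquad\eta=N_J\Sigma_J+\sum_{i=0}^{J-1}N_i(1-\Theta_i)\sigma_i .
$$
By (\ref{sums}), $\int\|v\|\,d|\eta|\le N_J\gamma_J+2W\sum_iN_i\gamma_i\le5W$, while $\int\|v\|\,d\Sigma_0=N$. The images of $\Sigma_0+\eta^-$ and $\eta^+$ under $R\mapsto v(R)$ have the same $k$-variate marginals, with $A\ge N$ and $A'\le5W$. Proposition \ref{plift} gives $D_k(d)\ge N/(15W)$.
\end{proof}

This completes the proof of Theorem \ref{tmain}.

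\section{Estimation}\label{sest}

Theorem \ref{tmain} supposes that the laws of the group maxima are known exactly. Consider now $n$ independent copies of $\X$, with known margins. For each copy the statistician chooses $k$ disjoint groups and records only $M(I_1),\dots,M(I_k)$. The choice may depend on $x$, on the earlier records and on independent randomization. Define
$$
R(n,k,d)=\sup_{x\ne0}\ \inf\ \sup_F\ E\Big|\frac{\widehat\ell}{\ell(x)}-1\Big| ,
$$
where the infimum is over all such designs and estimators $\widehat\ell$, and $F$ ranges over the $d$-variate MEV d.f.'s with unit Fr\'echet margins.

Our estimator uses the variable $\xi(y)=-\log\bigvee_jF_j(X_j)^{1/y_j}$, where indices with $y_j=0$ are omitted. It is exponential with rate $\ell(y)$ (Pickands \cite{pick}, 1981), and it also underlies the moment estimators of \cite{ff}. From four copies form $U(y)=3/(\xi_1(y)+\dots+\xi_4(y))$. Then $U$ is non-decreasing in $y$ and
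\begin{equation}\label{moments}
E\,U(y)=\ell(y),\qquad E\,U(y)^3=\tfrac92\,\ell(y)^3 .
\end{equation}
Let $\|x\|=1$, $1\le k_0<k$ and $b=\lfloor k/(k_0+1)\rfloor$. Take the coefficients $a_r$ of $q_{k_0}$ and the roundings $x^{(r)}$ with $\bar\epsilon=d$. The statistic
\begin{equation}\label{estim}
Y=\sum_{r=0}^{k_0}a_r\,U\big(x^{(b(r+1))}\big)
\end{equation}
needs only the maxima of the at most $k$ groups on which $x^{(k)}$ is constant and positive. Let $\widehat\ell$ be the mean of $\lfloor n/4\rfloor$ independent versions of $Y$, each with its own roundings.

\begin{teo}\label{test}
For $d\ge d_0$, $n\ge3$ and $1\le k\le\min(n,d^{1/3})$,
$$
R(n,k,d)\asymp\min\Big\{1,\ \frac{\log d}{k\min(k,\log n)}+\frac1{\sqrt n}\Big\}.
$$
\end{teo}

\begin{proof}
\emph{Upper bound.} The estimator zero has risk one, so we may take $k\ge2$ and $n$ large. Let $k_0=\min(\lfloor k/2\rfloor,\lfloor c\log n\rfloor)$, with $c$ so small that $6^{k_0}\sqrt{k_0}\le n^{1/8}$. Put $L=\log(1+d)$ and $\beta=L/(bk_0^2)$, so that $\beta\asymp\log d/(k\min(k,\log n))$.

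With $a=k_0^2/12$, Proposition \ref{ppoly} gives, for $0\le m\le1$,
$$
0\le\sum_ra_r(1-m)^{b(r+1)}=(1-m)^bq_{k_0}\big(1-(1-m)^b\big)\le\frac{e^{-bm}}{(1+a(1-e^{-bm}))^2}.
$$
The last function is decreasing and has integral $1/(b(1+a))$ over $(0,\infty)$. By (\ref{layer}) and (\ref{mlow}),
$$
0\le\ell(x)-EY\le\frac1{ab}\int K\,dH\le24\beta\,\ell(x).
$$
In the same way, $\Delta=U(x)-U(x^{(b)})$ satisfies $E\Delta\le2L\ell(x)/b=2\beta k_0^2\,\ell(x)$. Since $0\le\Delta\le U(x)$, (\ref{moments}) gives
$$
E\Delta^2\le(E\Delta)^{1/2}(E\Delta^3)^{1/2}\le Ck_0\beta^{1/2}\ell(x)^2 .
$$
The roundings increase with $r$ and $\sum_ra_r=1$, so $|Y-U(x)|\le6^{k_0}\Delta$. Hence $(EY^2)^{1/2}\le C(1+n^{1/8}\beta^{1/4})\ell(x)$. The risk of $\widehat\ell$ is at most $C(\beta+n^{-1/2}+\beta^{1/4}n^{-3/8})$, and $\beta^{1/4}n^{-3/8}\le\beta+n^{-1/2}$.

\emph{Lower bound.} We use Le Cam's two-point argument. If two models satisfy $\ell(x)/\ell'(x)\ge1+\delta$ with $\delta\le1$, and for every design the laws of the records are within $1/2$ in total variation distance, then $R(n,k,d)\ge c\delta$.

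Let $Z_0,Z_1,Z_2$ be independent unit Fr\'echet variables. Put $X_1=tZ_0\vee(1-t)Z_1$ and $X_2=\dots=X_d=tZ_0\vee(1-t)Z_2$, so that $\epsilon=2-t$. The laws of $(tZ_0,(1-t)Z_1,(1-t)Z_2)$ at $t=1/2$ and $t=1/2+\delta$ have Kullback--Leibler divergence $O(\delta^2)$. Taking $\delta=c/\sqrt n$ gives $R(n,k,d)\ge c/\sqrt n$.

For the other term, now put
$$
k_0=\min(k,\lceil7\log n\rceil),\quad p_0=\frac{k_0}{12k},\quad N=24kk_0,\quad\gamma=\exp\Big\{-\min\Big(1,\frac{\log d}{4N}\Big)\Big\}.
$$
In (\ref{flat}), replace $\omega_k$ by the image of $\omega_{k_0}/p_0$ under $p\mapsto p_0p$. This measure is carried by $[0,p_0]$ and satisfies (\ref{omega}) for degree at most $k_0$. Its positive and negative parts have equal mass, at most $N/2$. If $|g|\le1$ and $g$ depends on at most $k$ coordinates, the coefficient of $p^r$ in $\int g\,dB_p$ is at most $2^r\binom kr$ in absolute value. Therefore
\begin{equation}\label{near}
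\Big|\int g\,d\mu-\int g\,d\mu'\Big|\le N\sum_{k_0<r\le k}\Big(\frac{2ekp_0}r\Big)^r\le N\zeta,
\end{equation}
where $\zeta=2^{-k_0}$ if $k_0<k$ and $\zeta=0$ otherwise. The measures $\mu$ and $\mu'$ have the same mass, which is at least $N$.

Replace $0$ by $\gamma$ and carry out the construction of Proposition \ref{plift} with $y_t=\gamma^{t-1}$. The one-dimensional marginals of $\mu$ and $\mu'$ agree exactly, so it yields two MEV vectors, and $2N/y_N\le48d^{2/3+1/4}\le d$. As in (\ref{gap}), with $N/2$ in place of $k^2$, we get $A/A'-1\ge(1-\gamma)/3$. Hence $\ell(x)/\ell'(x)\ge1+(1-\gamma)/9$.

Fix $k$ groups and condition on the indices $(j_t)$. By (\ref{near}), the marginals of $\mu$ and $\mu'$ on the relevant coordinates consist of a common part and two remainders, each carrying at most a fraction $\zeta$ of the mass. Average over $(j_t)$ and add $H_1$ to the common part. The two vectors of group maxima, on the Fr\'echet scale, can then be realized as $Y^0\vee Y^1$ and $Y^0\vee Y^2$. Here $Y^0,Y^1,Y^2$ are independent max-stable vectors, generated by the common part and the two remainders.

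All $v_t$ lie in $[1/e,1]$. So in each coordinate the Fr\'echet scale of $Y^1$ is at most $e\zeta$ times that of $Y^0\vee Y^1$. This ratio of scales is the probability that $Y^1$ exceeds $Y^0$ in that coordinate. The same holds for $Y^2$, so the two vectors differ with probability at most $2ek\zeta$. Coupling the records one after another, their laws under any design are within $2enk\zeta\le1/2$ in total variation distance, because $k\le n$. Thus $R(n,k,d)\ge c(1-\gamma)\ge c\min\{1,\log d/(kk_0)\}$.
\end{proof}

\section{Application to financial portfolios}\label{sapp}

Consider $d$ non-negative losses that are jointly regularly varying with index $\alpha\ge1$, with asymptotically equal marginal tails and stable tail dependence function (\ref{spec}). For a portfolio with weights $\pi\in[0,\infty)^d\setminus\{0\}$, put
$$
\rho(\pi)=\int\Big(\sum_j\pi_jw_j^{1/\alpha}\Big)^\alpha H(dw).
$$
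As the confidence level tends to one, the ratio of the Value-at-Risk of the portfolio to that of a single loss tends to $\rho(\pi)^{1/\alpha}$ (Barbe \emph{et al.} \cite{bfg}, 2006; Yuen \emph{et al.} \cite{ysc}, 2020). Yuen \emph{et al.} ask how far extremal coefficients confine this quantity. We show that slightly more than $\sqrt{\log d}$ group maxima determine it asymptotically, for all portfolios at once.

\begin{pro}\label{pvar}
Let $r=\lceil\alpha\rceil$. If $\X\sim_{rk}\X'$, then for every $\pi$,
$$
\rho(\pi)\le\Big(1+\frac{24\log(1+\epsilon)}{k^2}\Big)^r\rho'(\pi).
$$
\end{pro}

\begin{proof}
If $\alpha=r$, the integrand is an $r$-functional and $\rho=\rho'$. Otherwise let $p=r/\alpha>1$. Let $x_j=\pi_j^{1/p}Z_j$, where the $Z_j$ are independent Fr\'echet variables with index $p$ and mean one. Put $u_j=w_j^{1/r}$. By max-stability,
$$
G(w):=E\bigvee_jx_ju_j=\Big(\sum_j\pi_jw_j^{1/\alpha}\Big)^{\alpha/r},\qquad E\|x\|=\Big(\sum_j\pi_j\Big)^{\alpha/r},
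$$
and so $\rho=\int G^rdH$. Take the functional of (\ref{point}) with $\bar\epsilon=\epsilon$, and put $Q(w)=E[\,\|x\|\,Q_{x/\|x\|}(u)]$ and $\beta=12k^{-2}\log(1+\epsilon)$. By (\ref{point}) and the Cauchy--Schwarz inequality,
$$
0\le Q\le G,\qquad G^2\le Q\,G_1,\qquad G_1=(1+\beta)G+\beta\,\epsilon^{-1}\|w\|^{1/r}E\|x\| .
$$
H\"older's inequality gives
$$
\sum_j\pi_j=\int\sum_j\pi_jw_j\,dH\le\int\|w\|^{1-1/\alpha}\sum_j\pi_jw_j^{1/\alpha}\,dH\le\epsilon^{1-1/\alpha}\rho^{1/\alpha}.
$$
Hence $\epsilon^{1/r-1}E\|x\|\le\rho^{1/r}$, and the norm of $G_1$ in $L^r(H)$ is at most $(1+2\beta)\rho^{1/r}$. Since $\rho^2\le\int Q^rdH\int G_1^r\,dH$, we obtain $\rho\le(1+2\beta)^r\int Q^rdH$.

Finally, $Q$ is a sum of functions of $k$ group maxima of $w$, each homogeneous of order $1/r$. So $Q^r$ is an $rk$-functional, and $\int Q^rdH=\int Q^rdH'\le\rho'$.
\end{proof}

\section{Conclusion}

We have measured what is lost when a $d$-variate extreme value law is studied through the maxima of its sub-vectors. The bivariate functions of Ferreira and Ferreira (\cite{ff}, 2011) determine the stable tail dependence function up to a factor of exact order $\log d/\log^*d$, and each further group gains another factor $\log^*d$. The loss disappears precisely when the number of groups is large compared with $\sqrt{\log d}$. The same number of groups suffices for the extreme Value-at-Risk of every portfolio with non-negative weights. With finite samples, the relative error $\log d/k^2$ is attainable as long as $k$ is at most of order $\log n$, apart from the usual term $n^{-1/2}$. Beyond that point it becomes $\log d/(k\log n)$.

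These are worst-case statements, and a particular law may be determined by much less (Molchanov and Schmutz \cite{ms}, 2026). We have not found the exact order of $D_k(d)-1$ when $k$ tends to infinity more slowly than $\sqrt{\log\log d}$, where our bounds differ by at most a factor of order $\log\log d$, or when $k>d^{1/3}$. We do not claim that Proposition \ref{pvar} is sharp.

\end{document}
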